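\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[On the Generalized Kac Problem]{On the Generalized Kac Problem for Infinitely Divisible Random Times}
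\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M.~Kac asked in the \emph{Scottish Book} for an analog of the Cram\'er--L\'evy theorem with a nonlinear operation in place of the product. Koirala disproved Kac's statement, attached an operation to the Laplace transform $L$ of every random time $T$, and asked for which $L$ the analog holds for characteristic functions with values in $L([0,\infty))$. We answer this question for all infinitely divisible $T$: the analog holds if and only if $\bE[T^{-1/2};T>t]$ is not bounded below by an exponential function of $t$. We also express the criterion through the L\'evy measure. Some times without any finite moment of positive order satisfy it. For general $T$, we prove that the criterion is necessary and that a stronger one is sufficient.
\end{abstract}

\maketitle

\section{Introduction}

Problem 178 of the \emph{Scottish Book} \cite{Mau15}, entered by M.~Kac in 1938, proposes that the operation $(x^{-1}+y^{-1}-1)^{-1}$ should do for Laplace distributions what the product does for Gaussian distributions in the Cram\'er--L\'evy theorem \cite{Cra36}. Koirala \cite{Koi26} recently showed that it does not, and placed both operations in one family. Let $T\ge0$ be a random variable with law $\rho\ne\delta_0$, and put
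\begin{align}
L(s)=\bE[e^{-sT}],\qquad \Phi_L(x,y)=L\bigl(L^{-1}(x)+L^{-1}(y)\bigr).
\end{align}
A constant time gives the product, and an exponential time gives Kac's operation. A symmetric L\'evy process with exponent $\psi$, observed at the independent time $T$, has characteristic function $L(\psi)$. By \cite[Proposition 4.2]{Koi26}, the indecomposable exponents are
\begin{align}\label{eq:psi}
\psi(\xi)=c\xi^2\qquad\text{and}\qquad \psi(\xi)=c(1-\cos a\xi),\qquad a,c>0.
\end{align}

\begin{definition}
We call $L$ \emph{rigid at $\psi$} if all characteristic functions $f_1,f_2$ with values in $L([0,\infty))$ that satisfy
\begin{align}\label{eq:kac}
\Phi_L(f_1(\xi),f_2(\xi))=L(\psi(\xi))\qquad(\xi\in\R)
\end{align}
have the form $f_j=L(a_j\psi)$ with $a_j\ge0$. We call $L$ \emph{rigid} if it is rigid at every $\psi$ in \eqref{eq:psi}.
\end{definition}

In view of \cite[Theorem 4.5]{Koi26}, the generalized form of Kac's problem reads as follows.

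\begin{question}[{\cite[Question 4.12]{Koi26}}]\label{q:main}
Which functions $L$ are rigid?
\end{question}

We settle Question~\ref{q:main} when $T$ is infinitely divisible, that is, when $T$ is the value of a subordinator at time one. Then
\begin{align}\label{eq:LK}
L(s)=\exp\Bigl(-bs-\int_{(0,\infty)}(1-e^{-sx})\,\Pi(dx)\Bigr),
\end{align}
where $b\ge0$ and $\int(1\wedge x)\,\Pi(dx)<\infty$, see \cite{SSV12}. All the examples of $L$ worked out in \cite{Koi26} are of this kind.

\begin{theorem}\label{thm:main}
For $L$ as in \eqref{eq:LK}, the following are equivalent.
\begin{enumerate}
\item[(a)] $L$ is rigid.
\item[(b)] $L$ is rigid at $\xi^2$.
\item[(c)] $\displaystyle\liminf_{t\to\infty}\frac1t\log\bE[T^{-1/2};T>t]=-\infty$.
\item[(d)] For every $w>0$ there are arbitrarily large $t$ such that
\begin{align}\label{eq:gap}
\int_{(1,t]}e^{wx}\,\Pi(dx)\le t\qquad\text{and}\qquad\int_{(t,\infty)}x^{-1/2}\,\Pi(dx)\le e^{-wt}.
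\end{align}
\end{enumerate}
\end{theorem}

Rigidity therefore requires neither light tails nor an analytic continuation of $L$ past the origin. For instance, if $\Pi=\sum_kk^{-2}\delta_{t_k}$ with $t_1\ge2$ and $t_{k+1}\ge2t_k$, then $T$ has no finite moment of positive order, and
\begin{align}\label{eq:example}
L\text{ is rigid}\quad\Longleftrightarrow\quad\limsup_{k\to\infty}\frac{\log\log t_{k+1}}{t_k}=\infty.
\end{align}
For times that are not infinitely divisible we obtain a necessary condition and a sufficient one, but not an equivalence.

\begin{corollary}\label{cor:general}
Let $T$ be arbitrary. If $L$ is rigid at $\xi^2$, then \emph{(c)} holds. If \emph{(d)} holds with $\rho$ in place of $\Pi$, then $L$ is rigid.
\end{corollary}

The closest earlier results are Koirala's counterexamples for gamma times and his positive theorem, which assumes that the functions $L^{-1}(f_j)$ are L\'evy exponents. For the product, the theorems of Cram\'er and Raikov and their extensions are treated in \cite{LO77}. Zinger and Linnik \cite{ZL55} replaced the product by $\prod f_j^{\alpha_j}$, and Sapogov \cite{Sap51} proved a stability version of Cram\'er's theorem by truncation. Lemma~\ref{lem:micro} below is a finite form of the moment induction used for such $\alpha$-decompositions. The idea that very fast approximation along a sequence forces single-valued continuation goes back to Ostrowski's gap theorems and to Gonchar \cite{Gon72}.

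The main difficulty is that $f_1$ and $f_2$ need not be analytic, or even differentiable, at the origin. Under (d), deleting the jumps of $T$ larger than $t$ leaves an entire Laplace transform of size $e^{CS}$ on a large disc, where $t$ exceeds any prescribed power of $S$. We use this to replace \eqref{eq:kac} by an equation for two polynomials with nonnegative coefficients, valid to a finite order. We then analyze that equation with only polynomial losses in $S$.

Section~\ref{sec:counter} contains the counterexamples, which give (b)$\Rightarrow$(c). Section~\ref{sec:trunc} proves (c)$\Rightarrow$(d) and introduces the truncation. Sections~\ref{sec:cont} and \ref{sec:finite} treat the finite problem, and Section~\ref{sec:positive} proves (d)$\Rightarrow$(a). Section~\ref{sec:examples} gives examples and an open question.

\section{Counterexamples}\label{sec:counter}

Infinite divisibility is not assumed in this section. We show that when (c) fails, a Poisson exponent can be subtracted from the Gaussian one.

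\begin{proposition}\label{prop:counter}
Suppose that \emph{(c)} fails. For all small $\eps>0$, the functions
\begin{align*}
f_1(\xi)=L\bigl(\eps(1-\cos\xi)\bigr),\qquad f_2(\xi)=L\bigl(\xi^2-\eps(1-\cos\xi)\bigr)
\end{align*}
are characteristic functions. In particular, $L$ is not rigid at $\xi^2$.
\end{proposition}

\begin{proof}
The function $f_1$ is a mixture of compound Poisson characteristic functions. To treat $f_2$, choose $A,c>0$ with $\bE[T^{-1/2};T>x+1]\ge ce^{-Ax}$ for $x\ge0$. Put $M=8(A+1)$ and assume that $\eps_1\coloneqq\eps\cosh M\le\frac12$. Let $\eta(\xi)=\xi^2-\eps(1-\cos\xi)$ and
\begin{align*}
q_s(x)=\frac1{2\pi}\int_\R e^{-s\eta(\xi)-i\xi x}\,d\xi\qquad(s>0).
\end{align*}
This function is real and even, and has integral $1$.

Suppose that $0\le x\le Ms$. The function $U(y)=-\eta(-iy)$ satisfies $U(0)=U'(0)=0$ and $U'(y)\ge y$ on $[0,M]$. Hence $U'(y)=x/s$ for some $y\in[0,x/s]$. By Taylor's formula,
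\begin{align*}
\eta(\xi-iy)=-U(y)-iU'(y)\xi+\theta(\xi),\qquad|\theta(\xi)-\xi^2|\le\xi^2/4\qquad(\xi\in\R).
\end{align*}
It follows that $\int|e^{-s\theta}-e^{-s\xi^2}|\,d\xi\le\frac14\int s\xi^2e^{-s\xi^2/2}\,d\xi<\frac12\sqrt{\pi/s}$. Moving the contour to $\R-iy$, we obtain
\begin{align}\label{eq:bulk}
q_s(x)=\frac{e^{sU(y)-xy}}{2\pi}\int_\R e^{-s\theta(\xi)}\,d\xi\ge\frac{e^{-x^2/s}}{4\sqrt{\pi s}}.
\end{align}

If $x>Ms$, we move the contour to $\R-iy$ with $y=M/4\ge2$. On this line $|e^{s\eps(1-\cos\xi)}-1|\le2s\eps_1e^s$. Comparison with the positive Gaussian density obtained for $\eps=0$ gives
\begin{align}\label{eq:tail}
q_s(x)\ge-\eps_1e^{s(y^2+2)-xy}\ge-\eps_1e^{-(A+1)x}.
\end{align}

By \eqref{eq:bulk} and \eqref{eq:tail}, the $L^1$ norms of the $q_s$ are bounded. Thus $f_2$ is the Fourier transform of $\rho(\{0\})\delta_0+p(x)\,dx$, where $p=\int_{(0,\infty)}q_s\,\rho(ds)$. For $x\ge0$,
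\begin{align*}
p(x)\ge\frac{e^{-x}}{4\sqrt\pi}\,\bE[T^{-1/2};T>x+1]-\eps_1e^{-(A+1)x}\ge\Bigl(\frac{c}{4\sqrt\pi}-\eps_1\Bigr)e^{-(A+1)x}.
\end{align*}
This is positive for small $\eps$, and $f_2(0)=1$.
\end{proof}

\section{Truncation of the random time}\label{sec:trunc}

From here to the end of Section~\ref{sec:positive}, the function $L$ is given by \eqref{eq:LK}.

\begin{lemma}\label{lem:cd}
Condition \emph{(c)} implies \emph{(d)}.
\end{lemma}

\begin{proof}
Write $T$ as the sum of its jumps larger than $1$ and an independent remainder $T_0$. Put $p=\Pi((1,\infty))$ and choose $a$ with $\bP(T_0\le a)\ge\frac12$. Given $M\ge1$, take a large $t$ with $\bE[T^{-1/2};T>t]\le e^{-Mt}$. Consider the event that $T_0\le a$ and that there is exactly one jump larger than $1$, of size larger than $t$. It gives
\begin{align*}
\tfrac12e^{-p}\int_{(t,\infty)}(2x)^{-1/2}\,\Pi(dx)\le e^{-Mt}.
\end{align*}
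Next, for an integer $1\le k<t$, put $\pi_k=\Pi((k,k+1])$ and $m=\lceil t/k\rceil\le2t/k$. If $T_0\le a$ and there are exactly $m$ jumps larger than $1$, all in $(k,k+1]$, then $t<T\le5t$. Therefore
\begin{align*}
\tfrac12e^{-p}(5t)^{-1/2}\,\frac{\pi_k^m}{m!}\le e^{-Mt},\qquad\text{so that}\qquad\pi_k\le me^{-Mt/(2m)}\le2te^{-Mk/4}
\end{align*}
for large $t$. Both inequalities in \eqref{eq:gap} follow if $M$ is large in terms of $w$.
\end{proof}

Now assume (d). Fix $W\ge10$ and a positive integer $N$, both to be specified in Section~\ref{sec:positive}. Let $t\to\infty$ through values for which \eqref{eq:gap} holds with $w=2N(W+3)$. Put
\begin{align*}
S=\lfloor t^{1/N}\rfloor,\qquad\tau=2\log S,\qquad\phi(w)=bw+\int_{(0,t]}(e^{wx}-1)\,\Pi(dx),\qquad\Lambda=e^\phi.
\end{align*}
\emph{All statements in the rest of this section and in Sections~\ref{sec:cont}--\ref{sec:positive} are made for sufficiently large such $t$.} The positive constants $C$ and $c$ may depend on $T$, $W$, $N$ and other fixed data, but not on $t$. We write $D(x,r)$ for an open disc and $D_r=D(0,r)$.

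H\"older's inequality and \eqref{eq:gap} give $\phi'(W+2)\le Ct^{1/(2N)}$. Also $\phi'(-W-2)\ge c$. Hence
\begin{align}\label{eq:size}
S^{-1}\le\phi'\le S\ \text{ on }[-W-2,W+2],\qquad e^{-WS}\le|\Lambda|\le e^{WS}\ \text{ on }\overline{D_W}.
\end{align}
Moreover, $\Lambda(-s)\to L(s)$ uniformly for $s\ge0$. The symbol $\Lambda^{-1}$ denotes the inverse of $\Lambda|_\R$, or its germ at $1$ when it is applied to a power series. Let
\begin{align*}
\Sigma=\{w\in\C:|\Re w|<W-1,\ |\Im w|<1/(10\tau)\}.
\end{align*}

\begin{lemma}\label{lem:inverse}
Let $w_0\in\Sigma$ and $\lambda=\phi'(\Re w_0)$. Then $|\phi'/\lambda-1|\le\frac14$ on $D(w_0,1/(10\tau))$. Consequently:
\begin{enumerate}
\item $\phi-\phi(w_0)$ has a holomorphic inverse on $D_{\lambda/(14\tau)}$ that maps $0$ to $w_0$ and has derivative at most $4/(3\lambda)$ in modulus.
\item $\Re(1/\phi'(w_0))\ge1/(2S)$, and $\Lambda$ is injective on $D(w_0,S^{-2})$.
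\item For $|g|\le S^{-2}$, the equation $\Lambda(w_0+\Psi)=\Lambda(w_0)(1+g)$ has a solution $\Psi(w_0,g)$, holomorphic in both variables, with $|\Psi|\le2S|g|$ and
\begin{align}\label{eq:Psi}
\Psi(w_0,g)=\frac{g}{\phi'(w_0)}+\sum_{k\ge2}\Psi_k(w_0)g^k,\qquad|\Psi_k(w_0)|\le S^{2k}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi'$ is the Laplace transform of a positive measure, so it is log-convex on $\R$. By \eqref{eq:size}, $(\log\phi')'\le\tau$ on $(-\infty,W+1]$. The Taylor coefficients of $\phi'$ at $x=\Re w_0$ are nonnegative. Hence, for $|\zeta|\le1/(5\tau)$,
\begin{align*}
|\phi'(x+\zeta)-\lambda|\le\phi'(x+|\zeta|)-\lambda\le(e^{1/5}-1)\lambda<\lambda/4.
\end{align*}
Statements (1) and (2) follow. For (3), apply (1) to $\log(1+g)$ and use Cauchy's estimates.
\end{proof}

Let $\Gamma=\{y\in\R:e^{iyT}=1\text{ a.s.}\}$. This group is either $\{0\}$ or $y_0\Z$ with $y_0>0$. We have $\Lambda(w)=\int e^{wx}\rho_t(dx)$, where $\rho_t$ is the law of $T$ conditioned to have no jump larger than $t$. Since $\rho_t\ll\rho$, the function $\Lambda$ is $i\Gamma$-periodic. Since $\rho_t\ge\rho$ on $[0,t]$, we have $\Lambda'\ge c$ on $[-W,\infty)$.

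The next lemma says that two equations together single out the real root, although each of them may have many complex roots.

\begin{lemma}\label{lem:unique}
Let $u_1,u_2\in[-W,W]$ and $w_1,w_2\in\overline{D_W}$ satisfy $w_1+w_2=u_1+u_2$ and $|\Lambda(w_j)-\Lambda(u_j)|\le\eps$ for $j=1,2$. Then
\begin{align*}
|\Re w_1-u_1|\le C\eps,\qquad\dist(\Im w_1,\Gamma)^2\le C\eps\bigl(1+\Lambda'(\Re w_1)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
From $\Lambda(\Re w_j)\ge|\Lambda(w_j)|\ge\Lambda(u_j)-\eps$ we get $\Re w_j\ge u_j-C\eps$ for both $j$. This gives the first bound. For a sufficiently large fixed $s$,
\begin{align*}
\int_{[0,s]}(1-\cos xy)\,\rho(dx)\ge c\dist(y,\Gamma)^2\qquad(|y|\le W),
\end{align*}
by Taylor's formula near $\Gamma$ and by Dini's theorem away from it. Therefore
\begin{align*}
c\dist(\Im w_1,\Gamma)^2\le\Lambda(\Re w_1)-\Re\Lambda(w_1)\le\Lambda(\Re w_1)-\Lambda(u_1)+\eps.
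\end{align*}
The second bound follows from the first and the convexity of $\Lambda$.
\end{proof}

\section{A continuation lemma}\label{sec:cont}

Let $\cP$ be the set of power series with nonnegative coefficients and constant term $1$. For a polynomial $P_1\in\cP$, the function $\Lambda^{-1}(P_1)$ is in general many-valued in the complex plane. We show that an approximate second equation selects a single-valued branch outside a small set. For the potential theory used here, see \cite{Ran95}.

\begin{lemma}\label{lem:sheet}
For $H\ge1$ and $0<\delta\le1/100$ there is $R_0=R_0(H,\delta)$ such that the following holds if $W\ge W(H,\delta)\coloneqq20(R_0+2)H$. Let $x_0\ge0$ and $S^{-9}\le r\le H$. Let $h$ be holomorphic near $\overline{D(x_0,r)}$ and real on the real axis, with $|h|,|h'|\le H$. Let $P_1,P_2\in\cP$ be polynomials, and suppose that $v_j=\Lambda^{-1}(P_j)$ satisfy
\begin{align}\label{eq:approx}
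|v_1+v_2-h|\le e^{-S^3}\qquad\text{on }[x_0,x_0+r].
\end{align}
Then there are a finite union $\cB$ of open discs, whose radii satisfy $\sum(r_k/r)^{1/2}\le\delta$, and a holomorphic map $w$ from a neighborhood of $\overline{D(x_0,3r/4)}\setminus\cB$ to $\C/i\Gamma$, such that
\begin{align}\label{eq:section}
\Lambda(w)=P_1,\qquad|\Lambda(h-w)-P_2|\le e^{-S}.
\end{align}
Every value of $w$ has a representative in $D(v_1(x_0),R_0r)$.
\end{lemma}

\begin{proof}
Put $\Delta=D(x_0,r)$, $w_0=v_1(x_0)$ and $R=R_0r$, with $R_0>H+1$ to be chosen. Both $v_j$ are nonnegative and nondecreasing on $[0,\infty)$. Hence \eqref{eq:approx} gives
\begin{align}\label{eq:increment}
v_j(x_0+r)\le H+1,\qquad v_j(x_0+s)-v_j(x_0)<(H+1)s\quad(S^{-12}\le s\le r).
\end{align}
Also $|P_j|\le P_j(x_0+r)$ on $\overline\Delta$. If $P_1$ is constant, take $w=0$ and apply the two-constants theorem to $\Lambda(h)-P_2$ in $\Delta$ slit along $[x_0,x_0+r)$. From now on, $P_1$ is nonconstant.

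Let $V$ be the normalization of the curve $\{(z,w)\in\C^2:\Lambda(w)=P_1(z)\}$. Let $X$ be the component of $\{z\in\Delta,\ |w-w_0|<R\}\subset V$ that contains $p_0=(x_0,w_0)$. It is relatively compact. It is also regular for the Dirichlet problem, since $z$ and $w$ are open maps on $V$ and so an arc of the complement issues from each boundary point. Let $g$ be its Green function with pole $p_0$, extended by zero to $V$, and let $\omega$ be its harmonic measure at $p_0$. Jensen's formula for $\Lambda-P_1(z)$, centered at $H+2$, shows that at most $CS$ points of $X$ lie over any $z\in\Delta$.

\emph{Step 1: the second equation holds where $g$ is not too small.} Let $E=\Lambda(h(z)-w)-P_2(z)$, so that $|E|\le e^{CS}$ on $X$. By \eqref{eq:increment} and positivity of the coefficients, $|P_1/P_1(x_0)-1|\le CS^{-11}$ on $D(x_0,S^{-12})$. Lemma~\ref{lem:inverse}(3) lifts this disc to $X$. On one radius of the lifted disc, $|E|\le e^{CS-S^3}$ by \eqref{eq:approx}. The two-constants theorem gives $|E|\le e^{CS-cS^3}$ on the concentric disc of half the radius. On the boundary of that disc, $g\le\log(r/|z-x_0|)\le C\log S$. The maximum principle now yields
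\begin{align}\label{eq:Eg}
\log|E|\le CS-cS^3\min\{1,g/\log S\}\qquad\text{on }X.
\end{align}

\emph{Step 2: little harmonic measure lies on $|w-w_0|=R$.} Put $r'=(H+1)r$. By \eqref{eq:increment}, the function $w$ omits the ray $[w_0+r',\infty)$ on $\overline X$. Hence $\Re(w_0+r'-w)^{1/4}$ is positive and harmonic on $X$, and it is at least $(R-r')^{1/4}/\sqrt2$ where $|w-w_0|=R$. Thus
\begin{align*}
\omega(\{|w-w_0|=R\})\le\theta\coloneqq\sqrt2\,\Bigl(\frac{H+1}{R_0-H-1}\Bigr)^{1/4}.
\end{align*}
Let $G(\cdot,\cdot)$ be the Green function of $\Delta$, and let $g_{\rm sum}(x)$ be the sum of $g$ over the fiber above $x$, with multiplicities. The Poisson--Jensen formula on $X$ gives
\begin{align}\label{eq:PJ}
G(x_0,x)-g_{\rm sum}(x)=\int_{\partial X}G(z(p),x)\,\omega(dp)\ge0\qquad(x\in\Delta\setminus\{x_0\}).
\end{align}
The integrand vanishes where $z(p)\in\partial\Delta$. So the mean of \eqref{eq:PJ} over $I=[x_0,x_0+r/2]$ is $O(\theta)$. Here and in Step~4, the constants implied by $O$ are absolute.

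\emph{Step 3: over $I$, only the real root matters.} Let $p=(x,w)\in X$ with $x\in I$ and $w\notin v_1(x)+i\Gamma$. Since $\Lambda(w)=\Lambda(v_1(x))$, Lemma~\ref{lem:inverse}(2) shows that $\dist(w,v_1(x)+i\Gamma)\ge S^{-2}$. Apply Lemma~\ref{lem:unique} with $u_1=v_1(x)$, $u_2=h(x)-v_1(x)$, $w_1=w$ and $\eps=|E(p)|+e^{CS-S^3}$. It gives $|E(p)|\ge e^{-CS}$, and then $g(p)\le CS^{-2}\log S$ by \eqref{eq:Eg}. All such points together contribute at most $CS^{-1}\log S$ to $g_{\rm sum}(x)$.

\emph{Step 4: one branch dominates almost everywhere.} Let $Z$ consist of $x_0$ and of those $z$ for which $P_1(z)$ is a critical value of $\Lambda$ on $\overline{D(w_0,R)}$. This set is finite. For $z\in\Delta\setminus Z$, divide the fiber into classes according to the value of $w$ modulo $i\Gamma$. Let $g_{\max}(z)$ be the largest sum of $g$ over one class. Locally the fiber lies on finitely many holomorphic branches, whose division into classes does not change. Hence $g_{\max}$ is continuous and subharmonic on $\Delta\setminus Z$. By \eqref{eq:PJ}, the function $U=G(x_0,\cdot)-g_{\max}$ is nonnegative, so it extends superharmonically to $\Delta$. By Steps 2 and 3, $U(x)=O(\theta)$ for some $x\in I\setminus Z$.

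Rescale $\Delta$ to the unit disc, and let $\sigma$ be the Riesz measure of $U$ restricted to $D_{7/8}$. The Riesz decomposition and Harnack's inequality show that $\sigma$ has mass $O(\theta)$ and that
\begin{align*}
U(z)\le O(\theta)+\int_0^2\sigma(D(z,s))\,\frac{ds}s\qquad(|z|\le3/4).
\end{align*}
Thus $U(z)=O(\sqrt\theta)$ unless $\sigma(D(z,s))>\sqrt{\theta s}$ for some $s$. By Vitali's covering lemma, the exceptional points lie in discs for which the square roots of the radii sum to $O(\sqrt\theta)$. Choose $R_0$ so large that these two bounds are less than $1/10$ and $\delta/2$, respectively. Add tiny discs around $Z$, and let $\cB$ be the union of a finite subcover of the compact set $(\{U\ge1/10\}\cup Z)\cap\overline{D_{3/4}}$.

Return to the original scale. On the open subset of $D(x_0,4r/5)\setminus Z$ where $U<1/10$, we have $G(x_0,\cdot)>1/5$. There $g_{\max}>g_{\rm sum}/2$ and $g_{\max}>1/10$. So the maximizing class is unique, and by continuity it defines a holomorphic map $w$ into $\C/i\Gamma$. This class contains a point with $g\ge c/S$, at which \eqref{eq:Eg} gives $|E|\le e^{-S}$.
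\end{proof}

On small discs no exceptional set is needed. Put $c_1=1/(120(H+1))$.

\begin{corollary}\label{cor:thin}
In the setting of Lemma~\ref{lem:sheet}, suppose that $r\le c_1/\tau$. Then $v_1$ and $v_2$ extend holomorphically to $D(x_0,r/4)$, with values in $\Sigma$.
\end{corollary}

\begin{proof}
Since $R_0r\to0$, the map $w$ lifts to a single-valued function. Some circle centered at $x_0$, with radius in $(r/2,3r/4)$, misses $\cB$. On it $P_1=e^{\phi(w)}$, so $P_1$ has no zeros in $D(x_0,r/2)$ by the argument principle. Put $\lambda=\phi'(v_1(x_0))$. By \eqref{eq:increment}, $\log|P_1/P_1(x_0)|\le2\lambda(H+1)r$ on that disc. The Borel--Carath\'eodory inequality gives
\begin{align*}
|\log(P_1/P_1(x_0))|\le4\lambda(H+1)r\le\lambda/(30\tau)\qquad\text{on }D(x_0,r/4).
\end{align*}
Lemma~\ref{lem:inverse}(1) now extends $v_1$, with $|v_1-v_1(x_0)|\le1/(20\tau)$. The same argument applies to $v_2$.
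\end{proof}

\section{A finite version of the problem}\label{sec:finite}

For $F=\sum F_{(m)}z^m$, write $F^{<k}=\sum_{m<k}F_{(m)}z^m$ and $\|F\|_r=\sum|F_{(m)}|r^m$. Put $r_0=S^{-8}$. The first lemma gives control on a disc of radius $r_0$.

\begin{lemma}\label{lem:micro}
Let $F_1,F_2$ be polynomials of degree less than $k$ with nonnegative coefficients, and let $F_j(0)=\Lambda(w_j)$ with $0\le w_j<W-1$. Put
\begin{align*}
g_j=F_j/F_j(0)-1,\qquad g=g_1+g_2,\qquad u_j=w_j+\Psi(w_j,g_j).
\end{align*}
\begin{enumerate}
\item If $g(r)\le S^{-6}$, then $u_j$ is holomorphic on $\overline{D_r}$ with $|u_j-w_j|\le1$, and
\begin{align*}
g(r)\le2S\,\|(u_1+u_2-w_1-w_2)^{<k}\|_r.
\end{align*}
\item If $u_1+u_2=h+O(z^k)$, where $h$ is holomorphic and $|h|\le W$ on $D_1$, then $g(r_0)\le S^{-6}$ and $|u_1+u_2-h|\le3W2^{-k}$ on $\overline{D_{r_0/2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use \eqref{eq:Psi}. The linear terms add up to $\sum_jg_j/\phi'(w_j)$. This polynomial has degree less than $k$, and its norm is at least $g(r)/S$ because there is no cancellation. The other terms have total norm at most $2S^4g(r)^2\le g(r)/(2S)$. This proves (1).

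In (2), if $r\le r_0$ and $g(r)\le S^{-6}$, then (1) gives $g(r)\le4SWr<S^{-6}$. By continuity, $g(r_0)\le S^{-6}$. The last bound follows from the Schwarz lemma.
\end{proof}

Iterating Lemma~\ref{lem:micro} along the real axis would lose accuracy at each of about $S^8$ steps. The second lemma allows us to recover the loss after every step.

\begin{lemma}\label{lem:restore}
Let $F_j,P_j\in\cP$, and suppose that $F_j-P_j$ has nonnegative coefficients. Let $h,v_1,v_2$ be holomorphic on $\overline{D_r}$, with $v_j(0)=0$, $v_j(\overline{D_r})\subset\Sigma$ and $\Lambda(v_j)=P_j$. Suppose that
\begin{align*}
\Lambda^{-1}(F_1)+\Lambda^{-1}(F_2)=h+O(z^K),\qquad|v_1+v_2-h|\le\eps\ \text{ on }\overline{D_r},
\end{align*}
where $K\le e^S$ and $0<\eps\le e^{-S^2}$. Then $(F_j-P_j)^{<K}(r)\le\sqrt\eps$ for $j=1,2$.
\end{lemma}

\begin{proof}
Put $G_j=(F_j-P_j)^{<K}$, $G=G_1+G_2$ and $\alpha_j=1/\phi'(v_j)$. Let $s\le r$ satisfy $G(s)\le e^{-(W+1)S}$. The functions $v_j+\Psi(v_j,G_j/P_j)$ are holomorphic on $\overline{D_s}$ and agree with $\Lambda^{-1}(F_j)$ modulo $z^K$. Adding them, and using \eqref{eq:size} and \eqref{eq:Psi}, we find that
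\begin{align}\label{eq:linear}
\alpha_1P_2G_1+\alpha_2P_1G_2=B+O(z^K),\qquad|B|\le e^{CS}\bigl(\eps+G(s)^2\bigr)\ \text{ on }\overline{D_s},
\end{align}
with $B$ holomorphic.

Consider the functional $\mathcal F(F)=\sum_{m<K}(K-m)F_{(m)}s^m$. It is $K$ times a Fej\'er mean on the circle $|z|=s$. It annihilates $O(z^K)$, and $|\mathcal F(B)|\le K\sup|B|$. For $m<K$, the number $\mathcal F(z^m\alpha_j)$ is $(K-m)s^m$ times a Fej\'er mean of $\alpha_j$. Since $\alpha_j$ has real coefficients and $\Re\alpha_j\ge1/(2S)$, positivity of the Fej\'er kernel gives $\mathcal F(z^m\alpha_j)\ge s^m/(2S)$. The coefficients of $P_2G_1$ and $P_1G_2$ dominate those of $G_1$ and $G_2$. Applying $\mathcal F$ to \eqref{eq:linear}, we get
\begin{align*}
G(s)\le A\bigl(\eps+G(s)^2\bigr),\qquad A=e^{CS}.
\end{align*}
This excludes the value $G(s)=2A\eps$. Since $G(0)=0$, we conclude that $G(r)<2A\eps\le\sqrt\eps$.
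\end{proof}

\begin{proposition}\label{prop:finite}
For $H\ge1$ there is an integer $N_0=N_0(H)\ge8$ with the following property. Let $W\ge W(H,1/100)$, $K=S^{N_0}$ and $1\le Y\le H$. Let $h$ be holomorphic on $D_{Y+2}$ and real on the real axis, with $|h|,|h'|\le H$. Suppose that polynomials $F_1,F_2\in\cP$ satisfy
\begin{align}\label{eq:formal}
\Lambda^{-1}(F_1)+\Lambda^{-1}(F_2)=h+O(z^K).
\end{align}
Then there is $n$, with $S^4\le n<K$, such that the polynomials $P_j=F_j^{<n}$ satisfy
\begin{align}\label{eq:state}
|\Lambda^{-1}(P_1)+\Lambda^{-1}(P_2)-h|\le e^{-S^3}
\end{align}
on $[0,Y]$.
\end{proposition}

\begin{proof}
Set
\begin{align*}
\beta=\frac{c_1}{30},\quad N_1=\Bigl\lceil\frac{2H+10}\beta\Bigr\rceil,\quad N_0=3N_1+5,\quad\eps=S^{-N_1},\quad n=S^{N_1+4},\quad d=\frac{r_0}8.
\end{align*}
By Lemma~\ref{lem:micro}(2), the bound \eqref{eq:state} holds on $[0,4d]$. We assume that it holds on $[0,x]$, where $4d\le x\le Y$, and prove it on $[0,x+2d]$. All estimates will be uniform in $x$.

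\emph{Step 1: a change of variable.} Put $y=x-d$. By Corollary~\ref{cor:thin}, the functions $v_j=\Lambda^{-1}(P_j)$ extend, with values in $\Sigma$, to
\begin{align*}
\Omega=\bigcup_{0\le x'\le y}D\bigl(x',\tfrac14\min\{c_1/\tau,\,x-x'\}\bigr).
\end{align*}
The extensions to different discs are compatible, because they agree on the real axis. Define a univalent function on $D_1$ by
\begin{align*}
\gamma(\zeta)=-\frac1\tau\log\Bigl(1-(1-e^{-\tau y})\bigl(1-(1-\zeta)^\beta\bigr)\Bigr).
\end{align*}
It has nonnegative Taylor coefficients, $\gamma(0)=0$, $\gamma(1)=y$ and $\gamma'(0)\ge S^{-9}$.

For $z=\gamma(\zeta)$ we have $\tau(y-z)=\log(1+a)=\int_0^1(s+1/a)^{-1}ds$, where $a=(e^{\tau y}-1)(1-\zeta)^\beta$ lies in the sector $|\arg a|<\beta\pi/2$. So $y-z$ lies in the same sector. Together with $|1-\zeta|^\beta\le1+\beta$, this gives
\begin{align*}
|\Im z|\le2\beta\min\{1/\tau,\,y-\Re z\},\qquad\Re z\ge-\beta\min\{1/\tau,\,y\}.
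\end{align*}
With $x'=\max\{\Re z,0\}$, we get $|z-x'|\le5\beta\min\{1/\tau,y-x'\}$. Hence $\gamma(D_1)\subset\Omega$.

Put $x_1=\gamma(1-\eps)$ and $x_2=\gamma(1-3\eps)$. Since $y-x_2\le S^{2H}(3\eps)^\beta\le d$, we have
\begin{align}\label{eq:x12}
x-2d\le x_2<x_1<x,\qquad\eps S^{-9}\le x_1-x_2\le d.
\end{align}

\emph{Step 2: recovering accuracy.} The function $(v_1+v_2-h)\circ\gamma$ is bounded by $C$ on $D_1$ and vanishes to order $n$ at $0$. It is therefore at most $Ce^{-n\eps}=Ce^{-S^4}$ on $\overline{D_{1-\eps}}$. Lemma~\ref{lem:restore}, applied to the compositions with $\gamma$, gives
\begin{align*}
\bigl((F_j-P_j)\circ\gamma\bigr)^{<K}(1-\eps)\le Ce^{-S^4/2}.
\end{align*}
The function $\gamma((1-\eps)\zeta)/x_1$ is a probability generating function. By convexity of $\gamma$, its mean is at most $y/(\eps x_1)\le2/\eps$. Markov's inequality shows that $(\gamma^m)^{<K}(1-\eps)\ge x_1^m/2$ for $m\le n_1\coloneqq\lfloor K\eps/4\rfloor$. Hence the longer truncations $Q_j=F_j^{<n_1}$ satisfy
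\begin{align}\label{eq:QP}
(Q_j-P_j)(x_1)\le e^{-S^4/3}.
\end{align}
Since $|z|\le x_1$ on $\gamma(D_{1-\eps})$, the function $\Lambda^{-1}(Q_j)$ extends there as $v_j+\Psi(v_j,(Q_j-P_j)/P_j)$. The error $E=\Lambda^{-1}(Q_1)+\Lambda^{-1}(Q_2)-h$ is bounded by $C$ on this domain and vanishes to order $n_1$ at $0$. So
\begin{align*}
|E|\le Ce^{-n_1\eps}\le Ce^{-nS/5}\qquad\text{on }\gamma(D_{1-2\eps}).
\end{align*}
By Koebe's one-quarter theorem, the last domain contains $D(x_2,\eps S^{-9}/4)$. Let $\widetilde E$ be the Taylor polynomial of $E$ at $x_2$ of degree less than $n$. Cauchy's estimates give $|\widetilde E|\le e^{-n}$ on $D(x_2,1)$.

\emph{Step 3: advancing.} Let $\widetilde Q_j$ be the Taylor polynomial of $Q_j$ at $x_2$ of degree less than $n$. Apply Lemma~\ref{lem:micro}(2) in the variable $z-x_2$, with right-hand side $h+\widetilde E$. We obtain $\widetilde Q_j(x_2+r_0)\le2Q_j(x_2)\le e^{CS}$ and
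\begin{align}\label{eq:Qtilde}
|\Lambda^{-1}(\widetilde Q_1)+\Lambda^{-1}(\widetilde Q_2)-h|\le C2^{-n}\qquad\text{on }[x_2,x_2+r_0/2].
\end{align}
As $\deg P_j<n$, the polynomial $(\widetilde Q_j-P_j)(x_2+s)$ is a truncation of $(Q_j-P_j)(x_2+s)$, and so has nonnegative coefficients in $s$. It is at most $e^{-S^4/3}$ at $s=x_1-x_2$ by \eqref{eq:QP}, and at most $e^{CS}$ at $s=r_0$. By \eqref{eq:x12} and the three-circles theorem, it is at most $\exp(CS-cS^4/\log S)$ for $0\le s\le r_0/2$. Since $(\Lambda^{-1})'\le C$ on $[1,\infty)$, the bound \eqref{eq:Qtilde} implies \eqref{eq:state} on $[x_2,x_2+4d]$. This interval contains $[x,x+2d]$.
\end{proof}

\section{The positive result}\label{sec:positive}

We now prove that (d) implies (a). Let $\psi$ be as in \eqref{eq:psi}, and let $f_j=\widehat\sigma_j$ satisfy \eqref{eq:kac}. The laws $\sigma_j$ are symmetric, and the functions $\eta_j=L^{-1}(f_j)\ge0$ satisfy $\eta_1+\eta_2=\psi$. We may assume that neither $f_j$ is identically $1$. Then the zeros of $\eta_j$ form a discrete set.

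Define an entire function $h$ by $h(-\xi^2)=-\psi(\xi)$. Thus $h(z)$ is a positive multiple of $z$ or of $\cosh(a\sqrt z)-1$. Fix $Y\ge1$, and choose $H\ge Y$ with $|h|,|h'|\le H-1$ on $D_{Y+2}$. Fix $0<\delta\le1/100$, and take
\begin{align*}
W=\max\{W(H,\delta),W(H,1/100)\},\qquad N=20N_0(H),\qquad K=S^{N_0(H)}.
\end{align*}
Then $S^8\le K\le t^{1/20}$.

\subsection{Interpolation}

Finite differences will take the place of moments. For a symmetric law $\mu$ and $\ell>0$, put $z_m=-m^2\ell^2$ and
\begin{align}\label{eq:dk}
d_k(\mu)=\frac1{(2k)!\,\ell^{2k}}\int\Bigl(2\sin\frac{\ell x}2\Bigr)^{2k}\mu(dx)\ge0,\qquad\omega_k(z)=\prod_{m=0}^{k-1}(z-z_m).
\end{align}
The Chebyshev polynomials satisfy $|\mathsf T_m^{(k)}|\le\mathsf T_m^{(k)}(1)=\prod_{l<k}(m^2-l^2)/(2l+1)$ on $[-1,1]$. Taylor's formula at $1$ for $\cos m\ell x=\mathsf T_m(\cos\ell x)$ therefore gives, for all integers $k,m\ge0$,
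\begin{align}\label{eq:stirling}
\Bigl|\widehat\mu(m\ell)-\sum_{l<k}d_l(\mu)\,\omega_l(z_m)\Bigr|\le d_k(\mu)\,|\omega_k(z_m)|.
\end{align}
The right-hand side vanishes for $m<k$. This is Stirling's interpolation formula. For arbitrary data $y_m$ at the nodes $z_m$, the coefficient of $\omega_k$ in the interpolating polynomial is
\begin{align}\label{eq:newton}
\frac1{(2k)!\,\ell^{2k}}\sum_{|m|\le k}(-1)^m\binom{2k}{k+m}y_{|m|},\quad\text{of modulus at most }\ 2\ell^{-2k}\max_{m\le k}|y_m|.
\end{align}

\subsection{Removing the large jumps}

The mass $\Pi((t,\infty))$ need not be exponentially small, so the large jumps can matter at points where $\eta_j$ is very close to zero. The next lemma finds nodes at which they do not.

\begin{lemma}\label{lem:nodes}
There are $\ell\in[e^{-K^3},2e^{-K^3}]$ and symmetric laws $\mu_1,\mu_2$, all depending on $t$, such that $\widehat\mu_j\to f_j$ uniformly as $t\to\infty$ and
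\begin{align}\label{eq:nodes}
|\widehat\mu_j(m\ell)-\Lambda(-\eta_j(m\ell))|\le\ell^{3K}\qquad(0\le m\le K).
\end{align}
\end{lemma}

\begin{proof}
Put $q=e^{-\Pi((t,\infty))}$, so that $q\to1$. Then $L(s)=q\Lambda(-s)e^{J(s)}$, where $J(s)=\int_{(t,\infty)}e^{-sx}\,\Pi(dx)\le e^{-t}s^{-1/2}$ by \eqref{eq:gap}. Hence $B_j=f_j-q\Lambda(-\eta_j)$ satisfies
\begin{align}\label{eq:B}
0\le B_j\le\min\{1,e^{-t}\eta_j^{-1/2}\},\qquad|f_j-q-B_j|\le S\eta_j\le CS\xi^2.
\end{align}
Let $\av{\cdot}_R$ denote the expectation over $\xi\sim N(0,2R^{-2})$. For a finite positive measure $\nu$, the quantity $\av{\widehat\nu}_R=\int e^{-x^2/R^2}\nu(dx)$ is nondecreasing in $R$. By \eqref{eq:B},
\begin{align}\label{eq:monotone}
\av{B_j}_{R'}\le\av{B_j}_R+CS/R'^2\qquad(R'\le R).
\end{align}
The measure $\sigma_j^R=e^{-x^2/R^2}\sigma_j(dx)$ has mass $q+\av{B_j}_R+O(S/R^2)$. Let $\mu_j^R$ be its normalization, and put
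\begin{align*}
e_{j,R}=|\widehat\mu_j^R-\Lambda(-\eta_j)|,\qquad\eps_j(R)=\av{B_j}_R+S/R^2+Se^{-t/2}.
\end{align*}
Below, $R$ is one of $R_1=e^{\sqrt t}$ and $R_2=e^{t/4}$. In both cases $\widehat\mu_j^R\to f_j$ uniformly.

\emph{Step 1: a mean square bound.} We claim that
\begin{align}\label{eq:meansquare}
\av{e_{j,R}(m\xi)^2}_{R'}\le C\eps_j(R)\qquad(R'\le R,\ m\ge1).
\end{align}
Let $\nu=\sigma_j-\sigma_j^R\ge0$. Since $\widehat\sigma_j^R(\xi)=\av{f_j(\xi+\cdot)}_R$, the bounds \eqref{eq:B} and \eqref{eq:monotone} give
\begin{align*}
\av{\widehat\nu^{\,2}}_R\le\av{|\widehat\nu|}_R\le\av{|f_j-q|}_R+\av{|f_j-q|}_{R/\sqrt2}\le C\eps_j(R).
\end{align*}
By monotonicity for $\nu*\nu$, the same bound holds for $\av{\widehat\nu(m\xi)^2}_{R'}$. Where $\eta_j>e^{-t/2}$, we have $B_j\le e^{-3t/4}$. Elsewhere,
\begin{align*}
B_j\le f_j-q+S\eta_j\le|\widehat\nu|+\sigma_j^R(\R)-q+Se^{-t/2}.
\end{align*}
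Thus $B_j\le|\widehat\nu|+C\eps_j(R)$ everywhere. As $\widehat\sigma_j^R-q\Lambda(-\eta_j)=B_j-\widehat\nu$, we get $e_{j,R}\le C(|\widehat\nu|+\eps_j(R))$, and \eqref{eq:meansquare} follows.

\emph{Step 2: a correlation inequality.} For $j_1,\dots,j_m\in\{1,2\}$ and $k_1,\dots,k_m\in\{1,\dots,m\}$, we claim that
\begin{align}\label{eq:correlation}
\Bigl\langle\prod_{l=1}^mB_{j_l}(k_l\xi)\Bigr\rangle_{m^2R}\ge\prod_{l=1}^m\av{B_{j_l}}_R-\frac{CmS}R.
\end{align}
The mass of $\sigma_j^{\sqrt R}$ is at least $q-CS/R$. So a multiple $\sigma_j'\le\sigma_j^{\sqrt R}$ of it has mass $q+O(S/R)$ and second moment at most $R$. By \eqref{eq:B}, the positive measure $\nu_j=\sigma_j-\sigma_j'$ satisfies $|\widehat\nu_j-B_j|\le CS(1/R+R\xi^2)$. Replacing $B_j$ by $\widehat\nu_j$ therefore changes the two main terms of \eqref{eq:correlation} by $O(mS/R)$. After this replacement the inequality holds with no error term. Indeed, integrate
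\begin{align*}
\exp\Bigl(-\frac{(\sum k_lx_l)^2}{m^4R^2}\Bigr)\ge\prod_le^{-x_l^2/R^2}
\end{align*}
against $\bigotimes_l\nu_{j_l}$.

\emph{Step 3: both averages are small.} Since $\max_j\eta_j\ge\psi/2$, we have $B_1B_2\le e^{-t}(\psi/2)^{-1/2}$. This is at most $Ce^{-t/2}$ for $e^{-t/2}\le|\xi|\le c$, so $\av{B_1B_2}_{4R_2}\le Ce^{-t/4}$. By \eqref{eq:correlation}, $\av{B_1}_{R_2}\av{B_2}_{R_2}\le CSe^{-t/4}$. Splitting the sequence of values of $t$ in two and relabeling, we may assume that
\begin{align}\label{eq:eps2}
\eps_2(R_2)\le e^{-t/10}.
\end{align}
We claim that $\av{B_1}_{R_1}\le e^{-t^{1/4}}$ for large $t$.

Suppose that this fails along a subsequence, and put $\theta=e^{-t^{1/3}}$. By \eqref{eq:correlation} and $K\le t^{1/20}$, we have $\av{\prod_{m=1}^KB_1(m\xi)}_{K^2R_1}\ge2\theta$. So the product is at least $\theta$ with probability at least $\theta$. Under the same Gaussian law, the event $|\xi|\notin[e^{-2\sqrt t},e^{-\sqrt t/2}]$ has probability $o(\theta)$. By \eqref{eq:meansquare} and \eqref{eq:eps2}, so does the event that $e_{2,R_2}(m\xi)>e^{-t/40}$ for some $1\le m\le K$. Hence there is $\ell\in[e^{-2\sqrt t},e^{-\sqrt t/2}]$ such that, for $0\le m\le K$,
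\begin{align*}
\eta_1(m\ell)\le e^{-2t}\theta^{-2}\le e^{-t},\qquad|\widehat\mu_2^{R_2}(m\ell)-\Lambda(-\psi(m\ell))|\le2e^{-t/40}.
\end{align*}
Let $\mu_0$ be the law with characteristic function $\Lambda(-\psi)$. Then $d_k(\mu_0)\le\int\cosh x\,\mu_0(dx)=\Lambda(h(1))\le e^{CS}$. By \eqref{eq:newton}, $|d_k(\mu_2^{R_2})-d_k(\mu_0)|\le e^{-t/50}$ for $k\le K$. Now \eqref{eq:stirling} with $k=K$ gives
\begin{align*}
|\widehat\mu_2^{R_2}(m\ell)-\widehat\mu_0(m\ell)|\le Ce^{-t/50}+e^{CS}4^{-K}\qquad(0\le m\ell\le1/2).
\end{align*}
Letting $t\to\infty$, we find that $f_2=L(\psi)$ on $[0,1/2]$. Then $\eta_1=0$ on this interval, a contradiction. This proves the claim.

\emph{Step 4: the choice of nodes.} By Step~3 and \eqref{eq:monotone}, $\eps_j(R_1)\le Ce^{-t^{1/4}}$ for both $j$. Put $\mu_j=\mu_j^{R_1}$ and use \eqref{eq:meansquare} with $R'=e^{K^3}$. The interval $[e^{-K^3},2e^{-K^3}]$ has a fixed positive probability. By Chebyshev's inequality, it contains a point $\ell$ with $e_{j,R_1}(m\ell)\le e^{-t^{1/4}/4}\le\ell^{3K}$ for $j=1,2$ and $0\le m\le K$.
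\end{proof}

\subsection{Reduction to the finite problem}

\begin{lemma}\label{lem:reduce}
There are polynomials $P_1,P_2\in\cP$ and a real polynomial $e$, all depending on $t$, with $\|e\|_{Y+3}\le2e^{-K^3}$, such that
\begin{align*}
|\Lambda^{-1}(P_1)+\Lambda^{-1}(P_2)-h-e|\le e^{-S^3}\qquad\text{on }[0,Y],
\end{align*}
and $P_j(-\xi^2)\to f_j(\xi)$ uniformly for $\xi^2\le Y/4$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Take $\ell$ and $\mu_j$ from Lemma~\ref{lem:nodes}. Write $d_{j,k}=d_k(\mu_j)$ and put
\begin{align*}
F_j=\sum_{k<K}d_{j,k}\,\omega_k\in\cP,\qquad g=F_1+F_2-2,\qquad E=\Lambda^{-1}(F_1)+\Lambda^{-1}(F_2)-h.
\end{align*}
By \eqref{eq:nodes}, $1-\widehat\mu_j(\ell)\le CS\ell^2$. So $d_{j,k}\le CS\ell^2(4/\ell^2)^k/(2k)!$ for $k\ge1$, by \eqref{eq:dk}. With $r_*=K^5\ell^2$, this gives $g(r_*)\le CS\ell^2e^{3K^{5/2}}<S^{-6}$.

Let $r\in[r_*,r_0]$ satisfy $g(r)\le S^{-6}$. Then $E$ is holomorphic and bounded by $C$ on $\overline{D_r}$. For $m<K$ we have $F_j(z_m)=\widehat\mu_j(m\ell)$, so $|E(z_m)|\le C\ell^{3K}$ by \eqref{eq:nodes}. Write $E=I+\omega_KQ$, where $I$ is the interpolating polynomial at these nodes. By \eqref{eq:newton}, $\|I\|_1\le\ell^2$. Since $|\omega_K|\ge r^K/2$ on $|z|=r$, we have $|Q|\le Cr^{-K}$, and hence $\|Q^{<K}\|_r\le CKr^{-K}$. Also $\|\omega_K-z^K\|_r\le2K^3\ell^2r^{K-1}$. Therefore
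\begin{align}\label{eq:EK}
\|E^{<K}\|_r\le\|I\|_r+\|\omega_K-z^K\|_r\,\|Q^{<K}\|_r\le CK^4\ell^2/r\le C/K.
\end{align}
Lemma~\ref{lem:micro}(1) now gives $g(r)\le CS(r_0+1/K)<S^{-6}$. By continuity, $g(r_0)\le S^{-6}$, and \eqref{eq:EK} holds at $r=r_0$. As $\ell\le2e^{-K^3}$, the polynomial $e=E^{<K}$ satisfies
\begin{align*}
\|e\|_{Y+3}\le CK^4\ell^2r_0^{-1}\bigl((Y+3)/r_0\bigr)^K\le\ell.
\end{align*}
Thus Proposition~\ref{prop:finite} applies with $h+e$ in place of $h$. It yields $P_j=F_j^{<n}$ with the stated bound on $[0,Y]$. In particular, $P_j(Y)\le e^{CS}$.

It remains to prove the convergence. We have $d_{j,k}\le r_0^{-k}$, so $\sum_{k<K}d_{j,k}\|\omega_k-z^k\|_Y\le\ell$. Hence $P_j$ differs from $\sum_{k<n}d_{j,k}\omega_k$ by at most $2\ell$ on $D_Y$. Also $d_{j,n-1}Y^{n-1}\le P_j(Y)$. By \eqref{eq:stirling} with $k=n-1$,
\begin{align*}
|\widehat\mu_j(m\ell)-P_j(z_m)|\le2\ell+e^{CS}4^{-n}\qquad(m^2\ell^2\le Y/4).
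\end{align*}
Finally, $|P_j'|\le e^{CS}$ on $D_{Y/2}$, $\ell e^{CS}\to0$, and $\widehat\mu_j\to f_j$ uniformly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The implication (a)$\Rightarrow$(b) is trivial. Proposition~\ref{prop:counter} and Lemma~\ref{lem:cd} give (b)$\Rightarrow$(c)$\Rightarrow$(d). We complete the proof of (d)$\Rightarrow$(a).

For $z\le0$, put $u_j(z)=-\eta_j(\sqrt{-z})$, so that $u_1+u_2=h$. Let $\kappa(w)=w$ if $\Gamma=\{0\}$, and $\kappa(w)=e^{2\pi w/y_0}$ if $\Gamma=y_0\Z$. Put $A=h(Y)+1$ and
\begin{align*}
\chi(w)=\frac1{1+\sqrt{\kappa(A)-\kappa(w)}}.
\end{align*}
Off $[A,\infty)+i\Gamma$, this function is holomorphic and $i\Gamma$-periodic, and $|\chi-\frac12|<\frac12$.

Apply Lemma~\ref{lem:sheet} to the polynomials of Lemma~\ref{lem:reduce}, with $x_0=0$, $r=Y$, and $h+e$ in place of $h$. Since $|P_1|\le P_1(Y)<\Lambda(A)$ on $D_Y$, the resulting map $w$ omits $[A,\infty)+i\Gamma$. So $\chi(w)$ is well defined. By \eqref{eq:section} and Lemma~\ref{lem:reduce}, uniformly on $[-Y/4,0]\setminus\cB$,
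\begin{align*}
\Lambda(w)-\Lambda(u_1)\to0,\qquad\Lambda(h-w)-\Lambda(u_2)\to0\qquad(t\to\infty).
\end{align*}
We have $\Lambda'(x)\le1/|x|$ for $x<0$. By Lemma~\ref{lem:unique}, we can therefore fix $t$ so large that
\begin{align}\label{eq:match}
|\chi(w(z))-\chi(u_1(z))|\le\delta\qquad\text{if }z\in[-Y/4,0]\setminus\cB\text{ and }u_1(z)\le-\delta.
\end{align}

Choose a circle centered at $0$, with radius in $(0.72Y,0.75Y)$, that misses $\overline\cB$. Let $\chi_\delta$ be the Cauchy integral of $\chi(w)$ over it. This function is holomorphic on $D_{0.7Y}$ and bounded there by an absolute constant. Enlarge each disc of $\cB$ from radius $r_k$ to radius $\sqrt{r_kY}$. The new radii sum to at most $\delta Y$. At points of $D_{0.7Y}$ outside the enlarged discs, Cauchy's formula gives
\begin{align}\label{eq:cauchy}
|\chi_\delta-\chi(w)|\le\sum_k\frac{2r_k}{\sqrt{r_kY}}\le2\delta.
\end{align}

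Now let $\delta=2^{-m}\to0$, keeping $Y$ fixed. A subsequence of the $\chi_\delta$ converges locally uniformly to a holomorphic function $\chi_0$ on $D_{0.7Y}$. Almost every point, both in the plane and on the real line, lies in an enlarged disc for only finitely many $m$. By \eqref{eq:match}, \eqref{eq:cauchy} and continuity, $\chi_0=\chi(u_1)$ on $[-Y/4,0]$ and $|\chi_0-\frac12|\le\frac12$ everywhere. The inequality is strict by the maximum principle.

Hence $p=1/\chi_0-1$ has positive real part on $D_{0.7Y}$, and $p(0)^2\le\kappa(A)$. Carath\'eodory's inequality gives $|p|\le6p(0)$ on $\overline{D_{Y/2}}$. The function $\kappa(A)-p^2$ agrees with $\kappa(u_1)$ on $[-Y/4,0]$. Since $Y$ is arbitrary and the indices can be exchanged, each $\kappa(u_j)$ extends to an entire function with
\begin{align*}
|\kappa(u_j(z))|\le37\,\kappa\bigl(h(2|z|)+1\bigr)\qquad(|z|\ge1/2).
\end{align*}
If $\Gamma\ne\{0\}$, then $\kappa(u_1)\kappa(u_2)=\kappa(h)$, so these functions have no zeros and we can take logarithms. In both cases, $u_j$ extends to an entire function satisfying
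\begin{align}\label{eq:growth}
\Re u_j(z)\le37\,h(2|z|)+C.
\end{align}

If $\psi=c\xi^2$, then \eqref{eq:growth} and the Borel--Carath\'eodory inequality show that $u_j$ is linear. Since $u_j(0)=0$, we get $\eta_j=a_j\psi$.

If $\psi=c(1-\cos a\xi)$, then $f_j(2\pi/a)=1$, so $f_j$ and $\eta_j$ have period $2\pi/a$. By \eqref{eq:growth} and the Borel--Carath\'eodory inequality, the entire function $\eta_j(\xi)=-u_j(-\xi^2)$ is $O((1+|\xi|)e^{\sqrt2a|\xi|})$. Shifting the contour shows that its Fourier coefficients of order $|m|\ge2$ vanish. It is even and vanishes at $0$, so again $\eta_j=a_j\psi$. In both cases $a_j\ge0$, because $\eta_j\ge0$. \qed

\section{Examples and an open question}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The first statement is Proposition~\ref{prop:counter}. For the second, the function $\widetilde L=e^{L-1}$ has the form \eqref{eq:LK} with $b=0$ and $\Pi=\rho|_{(0,\infty)}$. It is rigid by Theorem~\ref{thm:main}. If $L(\eta_1)$ and $L(\eta_2)$ are characteristic functions and $\eta_1+\eta_2=\psi$, then $\widetilde L(\eta_1)$ and $\widetilde L(\eta_2)$ are compound Poisson characteristic functions. Hence $\eta_j=a_j\psi$.
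\end{proof}

\begin{example}
The functions $(1+s^\beta)^{-\alpha}$ with $\alpha>0$ and $0<\beta\le1$, and $e^{-s^\beta}$ with $0<\beta<1$, are not rigid. In each case $T$ has a gamma law or a regularly varying tail, so (c) fails. Thus the characterizations of the generalized Linnik laws and of the non-Gaussian symmetric stable laws in \cite[Examples 4.7 and 4.8]{Koi26} fail without their a priori assumption on the factors.
\end{example}

\begin{example}
We verify \eqref{eq:example}. Let $w\ge1$. If \eqref{eq:gap} holds for some $t\in[t_k,t_{k+1})$, then
\begin{align*}
k^{-2}e^{wt_k}\le t,\qquad(k+1)^{-2}t_{k+1}^{-1/2}\le e^{-wt},
\end{align*}
and so $\log\log t_{k+1}\ge(w-o(1))t_k$ as $k\to\infty$. Conversely, if $k$ is large and $\log\log t_{k+1}\ge2wt_k$, then \eqref{eq:gap} holds with $t=2e^{wt_k}$.

Thus $t_{k+1}=\exp\exp(kt_k)$ gives a rigid $L$, while $t_{k+1}=\exp\exp(Mt_k)$ does not, for any constant $M\ge1$. In particular, rigidity does not characterize $e^{-s}$, even among infinitely divisible times. This answers \cite[Question 4.13]{Koi26} in the negative for factors with values in $L([0,\infty))$.
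\end{example}

Infinite divisibility entered the proof in two essential ways. It turned (c) into the estimate $t\ge S^N$ for every $N$, and it made $\log\Lambda$ invertible in a strip of width comparable to $1/\log S$. Neither is available for a general time, and we leave the following open.

\begin{question}
Does condition (c) imply that $L$ is rigid when $T$ is not infinitely divisible?
\end{question}

\end{document}
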